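# Robust and Adaptive Detection of Arbitrarily Many Known Signals in Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of $M$ known signals of length $t$ is received in additive noise with an unknown density $f$. We bound the cost of not knowing $f$, uniformly in $M$, $t$, and the a priori probabilities. We assume that the score function of $f$ satisfies an exponential moment condition, that the signals differ by bounded amounts in each sample, and that either the noise is symmetric or the signal levels are discrete. A minimax detector built from $n$ noise samples is compared with a maximum a posteriori (MAP) detector that knows $f$ but loses a random fraction $\varepsilon_n$ of the received samples. For any $\gamma>0$, and with high probability over the training, the ratio of their error probabilities is at most $1+\gamma$, where $\varepsilon_n\to0$. If the score function and its derivative have bounded variation, then $\varepsilon_n=O(n^{-1/2})$, and for discrete levels this order cannot be improved in general. The result rests on a robustness theorem that allows small departures from $f$ to depend on the past and on the message. For weak signals, we show that the MAP error probability is that of Gaussian noise with the same Fisher information, uniformly in $M$ and $t$, up to factors near one in the probability and the signal-to-noise ratio. If the weak signals are equiprobable, separated, and have equal sums, an explicit detector attains this performance without training.**

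***Index Terms*—Adaptive detection, additive noise, efficacy, minimax robustness, training sequence, weak signals.**

## I. INTRODUCTION

A receiver must decide which of $M$ known signals, each consisting of $t$ samples, was sent over a channel with additive noise. When the noise samples are independent and identically distributed (i.i.d.) with a known density $f$, the maximum a posteriori (MAP) detector is optimal. Impulsive interference often makes $f$ non-Gaussian and hard to specify. A robust detector then guards against all distributions near a nominal one [12], whereas an adaptive detector, in the tradition of Stein [23], learns the distribution from data.

Gustafsson, Hössjer, and Öberg [9] computed a kernel estimate of $f$ from a training sequence of $n$ noise samples and inserted it into the MAP detector. Their criterion, taken from [11], is the limiting error probability as $t\to\infty$, with $M$ fixed and the distances between the signals converging. They proved that this limit approaches the optimal one as $n\to\infty$, at rate $n^{-4/9}$ for a class of smooth densities. They left the error probability at finite signal length, and exponential bounds on it, for further research.

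A coded system operates far from that limit. The number of signals may be exponential in $t$, the amplitude need not be small, and the error probability may be tiny. The question we address is whether a training sequence of a given length can be good enough for *all* signal sets at once. There is reason for doubt. Training leaves an uncertainty of order at least $n^{-1/2}$ in $f$, and two densities that far apart generate almost singular noise vectors when $t\gg n$. Indeed, a plug-in detector can fail with an arbitrarily accurate estimate of $f$ (Example 1 below).

The answer is nevertheless positive. Let $P_\varepsilon$ be the error probability of the MAP detector that knows $f$, when each received sample is erased with probability $\varepsilon$. Suppose that the score function of $f$ satisfies an exponential moment condition, that the signals differ by bounded amounts in each sample, and that either the noise is symmetric or the signal levels are discrete. We construct a detector $\hat\phi_n$ such that, with high probability over the training sequence,

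$$P(\hat\phi_n)\le(1+\gamma)P_{\varepsilon_n}\qquad\text{for all such signal sets,}\tag{1.1}$$

where $\gamma>0$ is arbitrary and $\varepsilon_n\to0$. Neither $t$, $M$, nor the size of the error probability affects $\varepsilon_n$. For a class that includes the logistic, Cauchy, and Student densities, $\varepsilon_n=O(n^{-1/2})$. With discrete levels, a loss of this order is unavoidable even if only the location of one of these densities is unknown.

We derive (1.1) from a robustness theorem. Under the same assumptions, a signal set that tolerates a small fraction of erasures also tolerates every sufficiently small change of the conditional noise distributions. The changes may depend on the time, the past noise, and the message. They must preserve symmetry unless the levels are discrete. The detector is a minimax rule, and we do not claim that it is easy to compute.

For weak signals the theory becomes explicit. We show that the Gaussian formula of [9], [11] describes the MAP error probability for any number of signals, up to factors near one in the probability and the signal-to-noise ratio. For equiprobable, separated signals with equal sums, the corresponding upper bound holds for the kernel detector of [9], and also for a detector that uses no training.

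Earlier work gives guarantees of other kinds. The minimax tests of Huber and Strassen [12], [13] concern two hypotheses. So does the classifier of [2], which attains optimal error exponents with training proportional to $t$. Universal decoders compete with the MAP detector on average over random codes, or for suitably chosen codes [6], [7], [17]. Robust coding theorems such as that of [8] also choose the code. For a given code, the change of measure in [7, Lemma 8] costs a factor exponential in $t$. Şaşoğlu [20, Ch. 7] compared the error probabilities of an arbitrary code on two known channels, at the cost of a factor of order $t$. For weak signals, equivalence with Gaussian noise is known for random coding exponents [19], for the mutual information of matrix models [15], and for low-degree tests [16]. We know of no earlier bound of the form (1.1).

Several of our tools are borrowed. We smooth the MAP error probability with Arimoto's functional [1], [21], and we exchange one sample at a time, as in Lindeberg's method [14]. Taking the worst case over a Kolmogorov neighborhood of the empirical distribution goes back at least to Donoho [5]. The main new step is Lemma 3.1. It shows that the damage done by perturbing one sample is a small fraction of the information in that same sample, so the damage cannot accumulate with $t$.

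Section II introduces the model and a comparison principle. The robust and off-line detectors are treated in Section III, weak signals in Section IV, and detection without training in Section V. Section VI contains two counterexamples. All proofs are given in the Appendices.

## II. DETECTION PROBLEM

### A. Model and Benchmark

A *signal set* consists of integers $t\ge1$ and $M\ge2$, vectors $s_k=(s_{k1},\dots,s_{kt})$, and a priori probabilities $\pi_k$, for $k=1,\dots,M$. The amplitude is absorbed into the signals. When message $k$ is sent, we receive

$$X=s_k+N.\tag{2.1}$$

Unless stated otherwise, the components of $N$ are i.i.d. with density $f$ and distribution function $F$. A detector $\phi$ chooses $k$ with probability $\phi_k(X)$, and $P(\phi)$ denotes its error probability. For a trained detector, $P(\phi)$ is conditional on the training sequence.

Suppose that each $X_i$ is independently replaced by an erasure symbol with probability $\varepsilon$. We write $P_\varepsilon=P_\varepsilon(f)$ for the resulting MAP error probability. Thus $P_0$ is the smallest error probability in (2.1). Erasures occur only in this benchmark, and our detectors observe all of $X$.

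### B. Regularity Conditions

Put $\rho_0=-\log f$, and let $\psi_0=-f'/f$ be the optimal score function. Let $h_a(y)$ be the essential supremum of $|\psi_0|$ on $[y-a,y+a]$. The following conditions are listed in order of increasing strength.

- **ia)** $f$ is absolutely continuous, and $I(f)=\int\psi_0^2f\,dy<\infty$.
- **ib)** $f>0$, $\rho_0$ is locally Lipschitz, and $\int e^{\lambda h_a}f\,dy<\infty$ for all $a,\lambda>0$.
- **ic)** $f>0$, $\rho_0$ has an absolutely continuous derivative $\psi_0$, and $\psi_0$ and $\psi_0'$ have bounded variation on $\mathbb R$.

Condition ib) holds if $\rho_0$ is Lipschitz. It also holds for a smooth positive $f$ that has all exponential moments and satisfies $|\psi_0(y)|\le C(1+|y|)$. It therefore covers Laplace noise, finite normal mixtures, and Middleton's Class A noise with a Gaussian component. Condition ic) holds for the logistic, Cauchy, and all Student densities.

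For fixed constants $r,r_0>0$, we will also use the following conditions.

- **ii)** $|s_{ji}-s_{ki}|\le r$ for all $i,j,k$.
- **iiia)** The noise is known to be symmetric about zero.
- **iiib)** The levels are discrete: $|s_{ji}-s_{ki}|\ge r_0$ whenever $s_{ji}\ne s_{ki}$.

Only one of iiia) and iiib) will be needed. Some such condition is necessary. The signals $(0,\dots,0)$ and $(\theta,\dots,\theta)$ are easy to distinguish when $f$ is known and $t$ is large. But shifting the noise by $\theta$ turns one into the other, and under ia) the training sequence cannot reveal this shift when $\theta\ll n^{-1/2}$.

### C. Comparison of Error Probabilities

Let $\beta>1$. For a probability vector $q=(q_1,\dots,q_M)$ and densities $w=(w_1,\dots,w_M)$ on a common measure space, define

$$H(q,w)=\int\Big(\sum_kq_kw_k^\beta\Big)^{1/\beta}.\tag{2.2}$$

Then $H\ge1$, and $H-1$ measures how informative one sample is.

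**Proposition 2.1:** Consider two models with the same a priori probabilities. Given message $k$, let the observations have the densities

$$\prod_{i=1}^tw_{ki}(x_i\mid x_1,\dots,x_{i-1})\qquad\text{and}\qquad\prod_{i=1}^tv_{ki}(x_i),$$

respectively. Suppose that $H(q,(w_{ki})_k)\ge H(q,(v_{ki})_k)$ for every $i$, every past, and every $q$. Then the MAP error probabilities satisfy

$$P^{(w)}\le\frac{\beta}{\beta-1}P^{(v)}.$$

For memoryless channels, the hypothesis is a Rényi version of the "more capable" order, cf. [10]. We will need the memory allowed in the first model.

## III. ROBUST AND OFF-LINE DETECTORS

Throughout this section, fix $0<\gamma\le1$ and put $\beta=1+1/\gamma$. Then $\beta\ge2$ and $\beta/(\beta-1)=1+\gamma$.

### A. Minimax Detector

Let $\mathcal K(F,\eta)$ be the set of densities on $\mathbb R$ whose distribution functions are within $\eta$ of $F$ in the supremum norm. When iiia) is used, only symmetric densities are included.

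**Lemma 3.1:** Assume ib). There is a function $\varepsilon(\eta)\in[0,1]$, depending only on $f,\gamma,r,r_0$ and tending to zero with $\eta$, that has the following property. Let the levels $a_1,\dots,a_M$ differ by at most $r$. Assume iiia), or that distinct levels differ by at least $r_0$. Then, for all $q$ and all $p_1,\dots,p_M\in\mathcal K(F,\eta)$,

$$H\big(q,(p_k(\cdot-a_k))_k\big)-1\ \ge\ (1-\varepsilon(\eta))\Big[H\big(q,(f(\cdot-a_k))_k\big)-1\Big].\tag{3.1}$$

Under ic), we may take $\varepsilon(\eta)\le C\eta$, where $C=C(f,\gamma,r,r_0)$.

Let $\mathcal N(F,\eta)$ consist of the densities $\prod_ip_i(y_i\mid y_1,\dots,y_{i-1})$ on $\mathbb R^t$ whose conditional densities all belong to $\mathcal K(F,\eta)$. This class admits outliers, nonstationarity, and dependence. Define

$$R(F,\eta)=\min_\phi\sum_{k=1}^M\pi_k\sup_{p\in\mathcal N(F,\eta)}\int\big(1-\phi_k(s_k+y)\big)p(y)\,dy.\tag{3.2}$$

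The supremum is inside the sum, so each message may have its own noise distribution. When the class is nonempty the minimum is attained, and we call a minimizer a *minimax detector*.

**Theorem 3.2:** Assume ib), ii), and either iiia) or iiib). Then, for all $t$, $M$, and a priori probabilities,

$$R(F,\eta)\le(1+\gamma)P_{\varepsilon(\eta)}(f),\tag{3.3}$$

with $\varepsilon(\eta)$ as in Lemma 3.1.

### B. Consistency and Rate of Convergence

Suppose that $n$ i.i.d. noise samples, independent of the message and of $N$, are available. Let $F_n$ be their empirical distribution function. Choose $0<\alpha<1$ and put

$$\eta_n=\sqrt{\frac{\log(2/\alpha)}{2n}}.$$

To avoid questions of measurability, fix a sequence that is dense among the continuous distribution functions in the supremum norm. Let $\tilde F_n$ be its first member within $2\eta_n$ of $F_n$. The *off-line detector* $\hat\phi_n$ is a minimax detector for $\mathcal N(\tilde F_n,3\eta_n)$. If there is no such member, or the class is empty, an arbitrary fixed detector is used.

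The construction needs no bandwidth or truncation point, and it does not depend on $\gamma$.

**Theorem 3.3:** Assume ib), and put $\varepsilon_n=\varepsilon(6\eta_n)$, which tends to zero. With probability at least $1-\alpha$ over the training sequence,

$$P(\hat\phi_n)\le(1+\gamma)P_{\varepsilon_n}(f)\tag{3.4}$$

simultaneously for all signal sets for which ii) and either iiia) or iiib) hold. Under ic),

$$\varepsilon_n\le C\sqrt{\frac{\log(2/\alpha)}{n}},\qquad C=C(f,\gamma,r,r_0).\tag{3.5}$$

*Remark:* The unconditional error probability is at most $(1+\gamma)P_{\varepsilon_n}+\alpha$. For fixed $\gamma$ and $\varepsilon>0$, a training length of order $\log(2/\alpha)$ therefore gives error probability at most $(1+\gamma)P_\varepsilon+\alpha$, whatever the number and length of the signals.

No regularity of $f$ is needed if the benchmark also contains a little extra noise. Let $f_h$ be the convolution of $f$ with a logistic density of scale $h>0$.

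**Corollary 3.4:** Let $f$ be any density, and fix $h>0$. Assume ii) and either iiia) or iiib). Then (3.3) and (3.4) hold with $P_\varepsilon(f_h)$ in place of $P_\varepsilon(f)$, and with the function $\varepsilon(\cdot)$ that belongs to $f_h$. The detector is unchanged.

The next result shows that the erasures cannot be dispensed with, and that the order of (3.5) in $n$ is optimal under iiib).

**Proposition 3.5:** Let $f$ be symmetric and satisfy ia). There are $\theta\in(0,r)$ and $c>0$ with the following property. Consider the equiprobable signals $(0,\dots,0)$ and $(\theta,\dots,\theta)$. Suppose that a detector trained on $n$ samples satisfies $P(\phi)\le KP_\varepsilon$ with probability at least $2/3$, for every $t$ and whenever the noise density is a translate of $f$. Here $K<\infty$ and $\varepsilon$ do not depend on $t$. Then

$$\varepsilon\ge cn^{-1/2}.$$

## IV. WEAK SIGNALS

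### A. Error Probability of the MAP Detector

For a given signal set, let $G(\mathcal E)$ be the MAP error probability in i.i.d. Gaussian noise of variance $1/\mathcal E$. This is the error probability function of [9], evaluated at the actual signals rather than at a limiting configuration.

**Theorem 4.1:** Assume ib). Let $0<\gamma<1$ and $0\le\varepsilon<1$, and put $\mathcal E=(1-\varepsilon)I(f)$. There is a $\delta>0$ such that every signal set with $\max_{k,i}|s_{ki}|\le\delta$ satisfies

$$\frac{G\big((1+\gamma)\mathcal E\big)}{1+\gamma}\le P_\varepsilon(f)\le(1+\gamma)\,G\big((1-\gamma)\mathcal E\big).\tag{4.1}$$

Only the peak amplitude is restricted. The number of signals, their energies, and their a priori probabilities are arbitrary.

The theorem also interprets our benchmark. For weak signals, erasing a fraction $\varepsilon$ of the samples amounts to losing the fraction $\varepsilon$ of the signal-to-noise ratio.

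### B. M-Detectors and Efficacy

Let $\psi$ be bounded and measurable, with primitive $\rho$. The M-detector $\phi_\psi$ minimizes $\sum_i\rho(X_i-s_{ki})$ over $k$. Its efficacy is

$$\mathcal E(\psi)=\frac{B(\psi)^2}{\int\psi^2f\,dy},\qquad B(\psi)=\int\psi\psi_0f\,dy.$$

We need some further conditions, in which $\tau>0$ is fixed.

- **iv)** The signals are equiprobable, and $\|s_j-s_k\|_2\ge\tau$ for $j\ne k$.
- **va)** $\int\psi f\,dy=0$.
- **vb)** $\sum_is_{ki}$ is the same for all $k$.

**Theorem 4.2:** Assume ia) and $B(\psi)>0$, and let $0<\gamma<1$. There is a $\delta=\delta(f,\psi,\gamma,\tau)>0$ such that

$$P(\phi_\psi)\le(1+\gamma)\,G\big((1-\gamma)\mathcal E(\psi)\big)\tag{4.2}$$

whenever $\max_{k,i}|s_{ki}|\le\delta$, iv) holds, and either va) or vb) holds.

*Remark:* The kernel score estimate $\hat\psi_n$ of [9] is bounded. Under the conditions of [9, Theorem 4.2], it converges to $\psi_0$ in $L^2(f)$ in probability, so $B(\hat\psi_n)$ and $\mathcal E(\hat\psi_n)$ tend to $I(f)$. Theorem 4.2 above applies conditionally on the training sequence, with $\delta$ depending on $\hat\psi_n$. Thus the efficacy bounds of [9] control the error probability for any number of sufficiently weak signals that satisfy iv) and vb).

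## V. ON-LINE DETECTOR

The on-line detector of [9] learns from its earlier decisions. For weak signals, the single vector $X$ is enough.

Let $g_1,g_2,\dots$ enumerate the functions $\cos\omega y$ and $\sin\omega y$, with $\omega$ positive and rational. For a fixed $L$, define an $L\times L$ matrix and a vector by

$$\hat A_{lm}=\frac1t\sum_{i=1}^tg_l(X_i)g_m(X_i),\qquad\hat B_l=\frac1t\sum_{i=1}^tg_l'(X_i).$$

Put $\hat c=\hat A^{-1}\hat B$, with $\hat c=0$ if $\hat A$ is singular. Then $\hat\psi=\sum_{l\le L}\hat c_lg_l$ is a least squares score estimate of the kind studied by Cox [4]. Let $\check\phi_L$ be the M-detector with score function $\hat\psi$, applied to the same vector $X$.

**Theorem 5.1:** Assume ia), and let $0<\gamma<1$. For every sufficiently large $L$, there is a $\delta=\delta(f,L,\gamma,\tau)>0$ such that

$$P(\check\phi_L)\le(1+\gamma)\,G\big((1-\gamma)I(f)\big)\tag{5.1}$$

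for every signal set that satisfies iv), vb), and $\max_{k,i}|s_{ki}|\le\delta$.

The probability in (5.1) is unconditional. When ib) holds, it matches the lower bound in (4.1) for a receiver that knows $f$, up to the factors involving $\gamma$.

## VI. EXAMPLES

Both examples use *block signals*. Here $t=md$, and the $j$th signal, $1\le j\le m$, equals $\theta$ on the $j$th block of $d$ samples and zero elsewhere.

*Example 1 (Failure of Plug-In Detection):* Let the noise be standard normal. Take $\theta=1$ and $m=\lceil e^{d/2}\rceil$. Give each block signal probability $a/m$, where $a>0$ is small, and give the zero signal probability $1-a$. Then $P_\varepsilon\le a$ for every $\varepsilon$.

Insert the $N(0,\sigma^2)$ density into the MAP detector, for any fixed $\sigma<1$. When zero is sent, the largest block sum is $d(1+o_p(1))$ as $d\to\infty$. The largest estimated log likelihood ratio against zero is therefore $d(1+o_p(1))/(2\sigma^2)$. This exceeds the threshold $\log(m(1-a)/a)=d/2+O(1)$. Hence the error probability is at least $1-a-o(1)$, however close $\sigma$ is to one.

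*Example 2 (Finite Fisher Information Is Not Enough):* The density $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$ satisfies ia), with $I(f)=\pi^2$. Take equiprobable block signals with any $\theta>0$. One unerased sample above $1$ identifies the message, so

$$P_\varepsilon\le\big[1-(1-\varepsilon)(1-F(1-\theta))\big]^d\qquad\text{for all }m.$$

Now mix $f$ with a Cauchy density of weight $\eta$. The likelihood ratio for a shift by $\theta$ is then bounded by some $K$, and no detector is correct with probability above $K^d/m$. In Gaussian noise, too, the probability of a correct decision tends to zero as $m\to\infty$. Taking first $d$ and then $m$ large shows that ib) cannot be replaced by ia) in Theorem 3.2, or in the lower bound of Theorem 4.1.

Two questions remain open. One is whether (3.4) can be attained by a detector that is as easy to compute as the MAP detector. The other is whether vb) can replace iiia) and iiib) in Theorem 3.3, with a suitable detector, when the signals are not weak.

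## APPENDIX I
## PROOFS FROM SECTIONS II AND III

Throughout, $C$ and $c$ are positive constants that may vary between formulas. They never depend on the signal set or on $q$. We write $\kappa=1-1/\beta$, and TV denotes total variation.

### Proof of Proposition 2.1

For a model with densities $P_k(x)$ and MAP error probability $P$, let $U=\int\|(\pi_kP_k(x))_k\|_\beta$. A probability vector $z$ with largest entry $m$ satisfies

$$m\le\|z\|_\beta\le m^\kappa\le1-\kappa(1-m).$$

Applying this to the posterior probabilities and averaging gives

$$\kappa P\le1-U\le P.\tag{A1}$$

Let $U_i$ be the value of $U$ when the first $i$ samples follow the first model and the others follow the second. Fix all samples except the $i$th, and put

$$z_k=\pi_k\prod_{l<i}w_{kl}\prod_{l>i}v_{kl},\qquad q_k=\frac{z_k^\beta}{\|z\|_\beta^\beta}.$$

Points with $z=0$ contribute nothing. Since the second model has no memory, $z$ does not depend on the $i$th sample. Integration over that sample gives $\|z\|_\beta H(q,(w_{ki})_k)$ in $U_i$, and $\|z\|_\beta H(q,(v_{ki})_k)$ in $U_{i-1}$. Hence $U_i\ge U_{i-1}$. By (A1),

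$$\kappa P^{(w)}\le1-U_t\le1-U_0\le P^{(v)}.\qquad\square$$

### Proof of Lemma 3.1

By translation, assume that $\sum_kq_ka_k=0$, so that $|a_k|\le r$. Put

$$V=\sum_kq_ka_k^2,\qquad f_k=f(\cdot-a_k).$$

Let $H$ and $H_0$ be the values of (2.2) on the left and right sides of (3.1). We show that $H_0-1$ is at least of order $V$, whereas $H_0-H$ is at most a small multiple of $V$.

*Step 1: The information in one sample.* Let $\bar f=\sum_kq_kf_k$ and $\sigma^2=\sum_kq_k(f_k-\bar f)^2$. Since $\beta\ge2$, Minkowski's inequality gives

$$H_0\ge\int(\bar f^2+\sigma^2)^{1/2}dy\ge\Big(1+\Big(\int\sigma\,dy\Big)^2\Big)^{1/2}.$$

Choose $0<\omega\le1/r$ at which the characteristic function $\varphi$ of $f$ is nonzero. A second use of Minkowski's inequality gives

$$\begin{aligned}\Big(\int\sigma\,dy\Big)^2&\ge\sum_kq_k\Big|\int(f_k-\bar f)e^{\mathrm i\omega y}dy\Big|^2\\&=\frac{|\varphi(\omega)|^2}{2}\sum_{j,k}q_jq_k\big|e^{\mathrm i\omega a_j}-e^{\mathrm i\omega a_k}\big|^2\ \ge\ \frac{|\varphi(\omega)|^2\omega^2}{4}V.\end{aligned}$$

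As $V\le r^2$, it follows that

$$H_0-1\ge c_0V\tag{A2}$$

for some $c_0=c_0(f,r)>0$.

*Step 2: A linear lower bound for $H$.* Let $\psi$ be absolutely continuous, with $\psi$ and $\psi'$ of bounded variation. Under iiia), let $\psi$ be odd. With $\rho$ a primitive of $\psi$, define

$$u_k(z)=\Big(\sum_jq_j\exp\{-\beta[\rho(z+a_k-a_j)-\rho(z)]\}\Big)^{-\kappa}.$$

Then $\sum_kq_ku_k(y-a_k)^{1/\kappa}=1$ for every $y$. Applying Hölder's inequality at each $y$ and integrating yields

$$H\ge T:=\sum_kq_k\int u_kp_k\,dz.\tag{A3}$$

Let $T_0$ be the value of $T$ when every $p_k$ equals $f$.

*Step 3: The effect of the perturbation.* Fix $k$, and put

$$d_j=a_k-a_j,\qquad V_k=\sum_jq_jd_j^2,\qquad\Delta_j(z)=\rho(z+d_j)-\rho(z).$$

Note that $\sum_jq_jd_j=a_k$ and $\sum_kq_kV_k=2V$. Differentiation gives

$$u_k'(z)=(\beta-1)\sum_jq_jm_j(z)\,[\psi(z+d_j)-\psi(z)],$$

where

$$m_j=e^{-\beta\Delta_j}\Big(\sum_lq_le^{-\beta\Delta_l}\Big)^{-1-\kappa}.$$

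Since $\psi$ is bounded and $|d_j|\le r$, we have $|m_j-1|\le C_\psi(|d_j|+V_k^{1/2})$. Moreover,

$$\int|\psi(z+d)-\psi(z)|\,dz\le|d|\,\mathrm{TV}(\psi),$$

$$\int|\psi(z+d)-\psi(z)-d\psi'(z)|\,dz\le d^2\,\mathrm{TV}(\psi').$$

Together, these estimates imply

$$\mathrm{TV}\big(u_k-(\beta-1)a_k\psi\big)\le C_\psi V_k.\tag{A4}$$

For an absolutely continuous $u$ of bounded variation, integration by parts gives

$$\Big|\int u\,(p_k-f)\,dz\Big|\le\eta\,\mathrm{TV}(u).$$

Apply this to the function in (A4). The remaining term is $(\beta-1)a_k\int\psi(p_k-f)\,dz$. Under iiia) it vanishes, because $\psi$ is odd and both densities are symmetric. For discrete levels, $|a_k|\le\sum_jq_j|d_j|\le V_k/r_0$, so its absolute value is at most $C_\psi\eta V_k$. In both cases, averaging over $k$ gives

$$|T-T_0|\le C_\psi\eta V.\tag{A5}$$

Under ic), take $\psi=\psi_0$. Then $T_0=H_0$, and (A2), (A3), and (A5) prove the lemma with $\varepsilon(\eta)=\min(1,C_{\psi_0}\eta/c_0)$.

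*Step 4: Approximation of the score function.* Now assume only ib). Let $\psi_m$ be the convolution of $\psi_01_{[-m,m]}$ with $mK(m\,\cdot)$, where $K$ is a smooth even density supported on $[-1,1]$. Then $\psi_m$ is admissible in Step 2, $|\psi_m|\le h_1$, and $\psi_m\to\psi_0$ almost everywhere. Take $\psi=\psi_m$. The constants $C$ in this step do not depend on $m$.

At a fixed point $y$, define

$$e_k=(\rho-\rho_0)(y-a_k)-(\rho-\rho_0)(y),\qquad\Sigma=\sum_jq_jf_j(y)^\beta,$$

$$\tilde q_k=\frac{q_kf_k(y)^\beta}{\Sigma},\qquad Y_k=\frac{\exp(-\beta e_k)}{\sum_j\tilde q_j\exp(-\beta e_j)}.$$

Direct substitution shows that

$$\sum_kq_kf_k(y)u_k(y-a_k)=\Sigma^{1/\beta}\sum_k\tilde q_kY_k^\kappa.$$

Taylor's formula with integral remainder gives $x^\kappa\ge1+\kappa(x-1)-(x-1)^2$ for $x\ge0$. Since $\sum_k\tilde q_kY_k=1$,

$$H_0-T_0\le\int\Sigma^{1/\beta}\sum_k\tilde q_k(Y_k-1)^2\,dy.$$

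With $h=h_{r+1}(y)$, we have $e^{-rh}\le f_k(y)/f(y)\le e^{rh}$ and $|e_k|\le2rh$. Bound the variance of $\exp(-\beta e_k)$ under $\tilde q$ by its mean square distance from $1$. This gives

$$H_0-T_0\le C\sum_kq_k\int e_k(y)^2\exp\{Ch_{r+1}(y)\}f(y)\,dy.$$

By the Cauchy–Schwarz inequality,

$$e_k(y)^2\le a_k^2\int_0^1(\psi_m-\psi_0)^2(y-\lambda a_k)\,d\lambda.$$

Substitute $x=y-\lambda a_k$, and use $f(y)\le f(x)e^{rh_r(x)}$ and $h_{r+1}(y)\le h_{2r+1}(x)$. We obtain

$$H_0-T_0\le\nu_mV,\qquad\nu_m=C\int(\psi_m-\psi_0)^2\exp\{Ch_{2r+1}\}f\,dx.\tag{A6}$$

Since $|\psi_m-\psi_0|\le2h_1$ almost everywhere, ib) and dominated convergence show that $\nu_m\to0$.

Combining (A2), (A3), (A5), and (A6) with $H\ge1$ proves (3.1) for

$$\varepsilon(\eta)=\min\Big\{1,\ \inf_m\frac{\nu_m+C_{\psi_m}\eta}{c_0}\Big\}.$$

This function tends to zero with $\eta$. $\square$

### Proof of Theorem 3.2

The class $\mathcal N(F,\eta)$ is convex. Indeed, the conditional densities of a mixture are mixtures of the conditional densities, with weights that depend on the past, and $\mathcal K(F,\eta)$ is convex.

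The detectors form a convex, weak-star compact subset of $L^\infty(\mathbb R^t)^M$. The error probability is affine and continuous in the detector. It is also affine and $L^1$-continuous in the $M$ noise densities. Sion's theorem [22] permits the minimum and supremum to be interchanged for such a function when both sets are convex and the first is compact. Hence the minimum in (3.2) is attained. It equals the supremum of the MAP error probability over all assignments of a density $p^{(k)}\in\mathcal N(F,\eta)$ to each message $k$.

Fix such an assignment. Given $k$ and the past observations, $X_i$ has density $p_k(\cdot-s_{ki})$ for some $p_k\in\mathcal K(F,\eta)$. In the benchmark model, the value of (2.2) for one sample is

$$\varepsilon+(1-\varepsilon)H_0=1+(1-\varepsilon)(H_0-1).\tag{A7}$$

Thus Lemma 3.1 verifies the hypothesis of Proposition 2.1 with $\varepsilon=\varepsilon(\eta)$. The MAP error probability of every assignment is at most $(1+\gamma)P_{\varepsilon(\eta)}$. $\square$

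### Proof of Theorem 3.3

The Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [18], states that

$$\Pr(\|F_n-F\|_\infty>\eta)\le2e^{-2n\eta^2}.$$

Hence $\|F_n-F\|_\infty\le\eta_n$ with probability at least $1-\alpha$. This event does not involve the signal set.

On this event, $\tilde F_n$ exists and $\|\tilde F_n-F\|_\infty\le3\eta_n$. The class $\mathcal N(\tilde F_n,3\eta_n)$ therefore contains the true noise density and is contained in $\mathcal N(F,6\eta_n)$. Consequently,

$$P(\hat\phi_n)\le R(\tilde F_n,3\eta_n)\le R(F,6\eta_n).\tag{A8}$$

Now apply Theorem 3.2. $\square$

### Proof of Corollary 3.4

We have $f_h>0$ and $|f_h'|\le f_h/h$, so $f_h$ satisfies ib). Let $F_h$ be its distribution function.

A randomized detector may add i.i.d. logistic noise of scale $h$ to $X$. Suppose that the original noise density is in $\mathcal N(F,\eta)$. Each conditional density of the new noise is then a mixture of members of $\mathcal K(F,\eta)$, convolved with the logistic density. It therefore belongs to $\mathcal K(F_h,\eta)$. This shows that $R(F,\eta)\le R(F_h,\eta)$.

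Apply Theorem 3.2 to $f_h$, and note that (A8) needs no regularity of $f$. $\square$

### Proof of Proposition 3.5

Put $\Gamma(d)=\int\sqrt{f(y)f(y-d)}\,dy$. Under ia), $\sqrt f$ has a derivative in $L^2$ with squared norm $I(f)/4$. Hence $\Gamma$ is continuously differentiable, and $1-\Gamma(d)\le d^2I(f)/8$. Since $\Gamma(r)<1=\Gamma(0)$, there is a $\theta\in(0,r)$ with $\Gamma'(\theta)<0$.

Let $x=c_1n^{-1/2}$, with $c_1>0$ small. The total variation distance between the training distributions under $f$ and $f(\cdot-x)$ is at most

$$\big(1-\Gamma(x)^{2n}\big)^{1/2}\le\tfrac12c_1\sqrt{I(f)}<\tfrac13.$$

For each $t$, some training sequence therefore satisfies the assumed bound under both densities. The benchmark is the same for both, and the Bhattacharyya bound gives $2P_\varepsilon\le(\varepsilon+\Gamma(\theta))^t$.

The resulting detector distinguishes $t$ samples from $f(\cdot-x)$, arising from the first signal in shifted noise, from $t$ samples from $f(\cdot-\theta)$, arising from the second signal in unshifted noise. Both error probabilities are at most $K(\varepsilon+\Gamma(\theta))^t$.

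By Chernoff's theorem [3], the $t$th root of the smallest sum of these two probabilities tends to

$$\inf_{0<\lambda<1}\int f(y-x)^\lambda f(y-\theta)^{1-\lambda}dy.$$

By the symmetry of $f$ and convexity in $\lambda$, this equals $\Gamma(\theta-x)$. Thus, for $c_1$ small enough,

$$\varepsilon\ge\Gamma(\theta-x)-\Gamma(\theta)\ge\tfrac12|\Gamma'(\theta)|\,c_1n^{-1/2}.\qquad\square$$

## APPENDIX II
## PROOFS FROM SECTION IV

**Lemma II.1:** Let $\xi_d$, $|d|\le1$, be random variables with $|\xi_d|\le|d|h$, where $Ee^{\lambda h}<\infty$ for all $\lambda$. Suppose that, as $d\to0$,

$$\xi_d/d\to W\quad\text{a.s.},\qquad E\xi_d=-bd^2/2+o(d^2).$$

Put $\sigma^2=EW^2$. For a probability vector $q$ and numbers $|d_j|\le\delta$, let $\mu=\sum_jq_jd_j$ and $v=\sum_jq_jd_j^2$. Then, for fixed real $a$ and $\beta>0$,

$$E\Big(\sum_jq_je^{\beta\xi_{d_j}}\Big)^a=1+\frac{a\beta}2(\beta\sigma^2-b)v+\frac{a(a-1)}2\beta^2\sigma^2\mu^2+o(1)\,v.\tag{A9}$$

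Here $o(1)\to0$ as $\delta\to0$, uniformly in the $d_j$, in $q$, and in the number of terms.

*Proof:* Put $D=\sum_jq_j(e^{\beta\xi_{d_j}}-1)$. Dominated convergence gives

$$E(e^{\beta\xi_d}-1)=\frac\beta2(\beta\sigma^2-b)d^2+o(d^2),\qquad\|e^{\beta\xi_d}-1-\beta dW\|_{L^2}=o(|d|).$$

Since $\sum_jq_j|d_j|\le\sqrt v$, it follows that

$$ED=\frac\beta2(\beta\sigma^2-b)v+o(1)\,v,\qquad ED^2=\beta^2\sigma^2\mu^2+o(1)\,v.$$

Moreover, $e^{-\beta h}\le1+D\le e^{\beta h}$ and $|D|\le\beta he^{\beta h}\sqrt v$. The remainder in the second-order expansion of $(1+D)^a$ thus has expectation $O(v^{3/2})=O(\delta v)$. $\square$

### Proof of Theorem 4.1

Let $\beta=1+1/\gamma$ and $\xi_d=\rho_0(N_1)-\rho_0(N_1+d)$. By ib), $|\xi_d|\le|d|h_1(N_1)$ for $|d|\le1$, and $\xi_d/d\to-\psi_0(N_1)$ almost surely. Since $Ee^{\xi_d}=1$,

$$E\xi_d=-E(e^{\xi_d}-1-\xi_d)=-I(f)d^2/2+o(d^2).$$

Center the levels as in the proof of Lemma 3.1, so that $|a_k|\le2\delta$. Apply (A9) with $a=1/\beta$, $d_k=-a_k$, $\mu=0$, and $b=\sigma^2=I(f)$. By (A7), one sample of the benchmark model has

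$$H=1+\frac{\beta-1}{2}\big(\mathcal E+o(1)\big)V.$$

The same expansion holds for Gaussian noise of variance $1/((1\pm\gamma)\mathcal E)$, with $(1\pm\gamma)\mathcal E$ in place of $\mathcal E$. For small $\delta$, the value of $H$ in the benchmark model therefore lies between the two Gaussian values, for all $q$ and all levels. Two applications of Proposition 2.1 give (4.1). $\square$

### Proof of Theorem 4.2

Put $\mathcal E'=(1-\gamma)\mathcal E(\psi)$. Under vb), subtracting the mean of $\psi$ changes neither the detector nor $B(\psi)$, and it does not decrease the efficacy. We may therefore assume va). Multiply $\psi$ by a positive constant so that $\int\psi^2f\,dy=\mathcal E'$. Then $B=B(\psi)>\mathcal E'$. Fix $b$ with $\mathcal E'<b<B$.

With independent standard normal variables $Z_i$, define

$$\xi_{d,i}=\rho(N_i)-\rho(N_i+d),\qquad\zeta_{d,i}=-d\sqrt{\mathcal E'}\,Z_i-bd^2/2.$$

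Since $f'\in L^1$ and $\psi$ is bounded, $E\psi(N_i+x)=Bx+o(x)$. Hence $E\xi_{d,i}=-Bd^2/2+o(d^2)$. Also, $\xi_{d,i}/d\to-\psi(N_i)$ almost surely. Both families thus satisfy Lemma II.1 with $\sigma^2=\mathcal E'$. Their drift coefficients are $B$ and $b$.

Take $a=-1$ in (A9). For every fixed $\beta>1$, there is a $\delta>0$ such that

$$E\Big(\sum_jq_je^{\beta\xi_{d_j,i}}\Big)^{-1}-E\Big(\sum_jq_je^{\beta\zeta_{d_j,i}}\Big)^{-1}\ge\frac{\beta(B-b)}4\,v\tag{A10}$$

for all $q$ and all $|d_j|\le2\delta$.

Suppose that $k$ is sent, and put $d_{ji}=s_{ki}-s_{ji}$. For $\lambda>0$, let

$$J_k(\xi)=\Big(1+\lambda\sum_{j\ne k}\exp\Big\{\beta\sum_i\xi_{d_{ji},i}\Big\}\Big)^{-1},$$

and define $J_k(\zeta)$ in the same way. An error implies that $\sum_i\xi_{d_{ji},i}\ge0$ for some $j\ne k$. In that case, $1-J_k(\xi)\ge\lambda/(1+\lambda)$.

Replace $\xi$ by $\zeta$ one sample at a time. Conditionally on all samples but the $i$th, $J_k$ is a positive constant times an expression of the form in (A10), where the term $1$ corresponds to $d=0$. No replacement increases $EJ_k$. Therefore

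$$\Pr(\text{error}\mid k)\le(1+1/\lambda)\,E\big(1-J_k(\zeta)\big).\tag{A11}$$

Now consider the Gaussian observation $s_k+Z/\sqrt{\mathcal E'}$. Write $\Pr_k$ and $E_k$ for its distribution and expectation, and $\Lambda_j$ for the log likelihood ratio of $j$ against $k$. By iv),

$$\sum_i\zeta_{d_{ji},i}=\Lambda_j-\frac{b-\mathcal E'}2\|s_k-s_j\|_2^2\le\Lambda_j-c_2,$$

where $c_2=(b-\mathcal E')\tau^2/2$. Let $D_k$ be the Gaussian MAP decision region of $k$. On $D_k$, all $\Lambda_j\le0$, so $e^{\beta\Lambda_j}\le e^{\Lambda_j}$. Thus

$$1-J_k(\zeta)\le1_{D_k^c}+\lambda e^{-\beta c_2}\,1_{D_k}\sum_{j\ne k}e^{\Lambda_j}.$$

A change of measure gives

$$\frac1M\sum_k\sum_{j\ne k}E_k\big(1_{D_k}e^{\Lambda_j}\big)=\frac1M\sum_k\sum_{j\ne k}\Pr\nolimits_j(D_k)=G(\mathcal E').$$

Averaging (A11) over $k$, we arrive at

$$P(\phi_\psi)\le(1+1/\lambda)\big(1+\lambda e^{-\beta c_2}\big)G(\mathcal E').\tag{A12}$$

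Choose first $\lambda$ and then $\beta$ so large that the coefficient is at most $1+\gamma$. Finally, choose $\delta$ so that (A10) holds. $\square$

## APPENDIX III
## PROOF OF THEOREM 5.1

The functions $g_l$ are linearly independent in $L^2(f)$, because a nonzero trigonometric polynomial has only countably many zeros. Their span is dense, by the continuity and uniqueness of Fourier transforms.

Let $A_{lm}=\int g_lg_mf\,dy$ and $B_l=\int g_l'f\,dy=\int g_l\psi_0f\,dy$. Put $c^*=A^{-1}(B_1,\dots,B_L)^T$. Then $\psi=\sum_{l\le L}c_l^*g_l$ is the orthogonal projection of $\psi_0$ onto the span of $g_1,\dots,g_L$. Hence

$$B(\psi)=\mathcal E(\psi)=\int\psi^2f\,dy\to I(f)\qquad\text{as }L\to\infty.$$

Fix any $L$ for which $\mathcal E(\psi)>\mathcal E':=(1-\gamma)I(f)$.

Let $0<\eta\le1$, and consider the event $\|\hat c-c^*\|_1\le\eta$. On this event, $\hat\psi$ is a convex combination of the $2L$ nonrandom functions $\psi\pm\eta g_l$. Differences of the decision metric are linear in the score function. An error therefore implies that, for one of these $2L$ functions, some $j\ne k$ has a metric no larger than that of the true message $k$.

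Center these functions, as vb) permits, and multiply them by the constant used to normalize $\psi$ in the proof of Theorem 4.2. The corresponding increments have the form

$$\xi_{d,i}+\eta\chi^{(l)}_{d,i},\qquad l=1,\dots,2L,$$

where $|\chi^{(l)}_{d,i}|\le C|d|$ and $|E\chi^{(l)}_{d,i}|\le Cd^2$. Repeat that proof, with the sum in $J_k$ extended over all pairs $(j,l)$ with $j\ne k$.

Only (A10) needs to be checked. For a probability vector on the pairs, let $D$ and $D'$ be the variables in the proof of Lemma II.1, formed without and with the perturbation. For fixed $\beta$,

$$e^{\beta(\xi+\eta\chi)}-e^{\beta\xi}=\beta\eta\chi+O(\eta d^2).$$

It follows that

$$|E(D'-D)|\le C\eta v,\qquad|D'-D|\le C\eta\sqrt v,\qquad|D|+|D'|\le C\sqrt v.$$

Both $1+D$ and $1+D'$ are bounded away from zero, so

$$\big|E(1+D')^{-1}-E(1+D)^{-1}\big|\le C\eta v.$$

For small $\eta$, the right side of (A10) absorbs this term, and the replacement argument goes through. After all replacements, each Gaussian term occurs $2L$ times. In place of (A12), we obtain

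$$P(\check\phi_L)\le(1+1/\lambda)\big(1+2L\lambda e^{-\beta c_2}\big)G(\mathcal E')+\Pr\big(\|\hat c-c^*\|_1>\eta\big).\tag{A13}$$

Choose $\lambda$ and $\beta$ so that the coefficient is at most $1+\gamma/2$, and then fix $\eta$ as above.

Given the message, the entries of $\hat A$ and $\hat B$ are averages of $t$ independent bounded variables. Their means differ from $A_{lm}$ and $B_l$ by $O(\delta)$. For small $\delta$, Hoeffding's inequality therefore bounds the last term of (A13) by $Ce^{-c_3t}$, where $C$ and $c_3>0$ do not depend on $\delta$.

On the other hand, $\|s_j-s_k\|_2\le2\delta\sqrt t$. Comparing the true signal with a single competitor gives

$$G(\mathcal E')\ge\Phi\big(-\delta\sqrt{tI(f)}\big)\ge c\,e^{-\delta^2I(f)t},$$

where $\Phi$ is the standard normal distribution function. Finally, iv) forces $t\ge\tau^2/(4\delta^2)$. For small enough $\delta$, the last term of (A13) is thus at most $(\gamma/2)G(\mathcal E')$, uniformly over the signal sets. This proves (5.1). $\square$
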